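# A SHORT PATHWISE PROOF OF SAKRISON'S THEOREMS ON THE CONTINUOUS KIEFER-WOLFOWITZ PROCEDURE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sakrison [10] carried the Kiefer-Wolfowitz procedure [7] over to continuous time. One observes a random process $Y_t(x)$, with $x$ in a $k$-dimensional box, and moves $x$ against the central differences of $Y_t$ in order to find the minimum $\theta$ of $M(x)=E\{Y_t(x)\}$. He assumed that $Y_t(x)$ is a finite combination of bounded mixing processes with smooth coefficients, and that $(\operatorname{grad}M(x),x-\theta)\ge K_0\|x-\theta\|^2$. Under suitable conditions on the gain, the span of the differences and the correction at the boundary, he showed that the procedure converges in mean square. He also showed that the mean square error is $O(1/t)$ for a large enough gain of order $1/t$ and a span $t^{-\gamma}$, $\gamma\ge\frac14$, and that this order cannot be improved. We give a simpler proof of all three statements. The conditions, including some that [10] uses tacitly, are listed in Section 3.

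The difficulty is that the present state is correlated with the present noise. Sakrison estimates this correlation by expanding along the past trajectory and applying his mixing condition at every lag. Later treatments of dependent noise control it through Poisson's equation [1] or by conditioning one mixing time into the past [6]. We do not estimate it at all. A single substitution bounds the error, on each sample path, in terms of an integral of the noise that does not involve the trajectory. It then remains only to bound the variance of that integral. In particular, the mixing condition can be replaced by integrability of autocovariances.

Substitutions that absorb the noise are old. They underlie the method of averaging [2] and the perturbed state method [8], and are used in continuous time in [9]. Closest to our argument is the noise averaging of Bravo and Cominetti [3], as developed in [4] and [5]. Chandak, Yadav, Özgür and Bambos [5] obtain mean square rates from the autocovariance alone, in discrete time, for additive noise and a strongly monotone mean field. Chandak [4] allows state-dependent noise that is a martingale difference. Here the noise is both state-dependent and correlated. We handle this by keeping its state-dependent coefficient outside the integral. We also take the integral from the current time up to the terminal time. No auxiliary recursion for the noise is then needed, and at the terminal time the new variable is the error itself.

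**2. Notation and the procedure.** Let $A=\prod_{i=1}^k[a_i,b_i]$, let $e_1,\dots,e_k$ be the unit vectors, and write $\partial_i=\partial/\partial x_i$. Vectors carry the Euclidean norm and matrices the operator norm. The gain $a(t)\ge0$ and the span $c(t)>0$ are measurable functions of $t\ge0$. The observed difference quotients form the vector $U_t(x)$ with components

$$U_{i,t}(x)=\frac{Y_t(x+c(t)e_i)-Y_t(x-c(t)e_i)}{c(t)}.\tag{1}$$

Fix $\delta,\epsilon>0$. Let $G_i^+$ and $G_i^-$ be monotone Lipschitz functions from $[a_i,b_i]$ to $[0,1]$, with $G_i^+(b_i)=G_i^-(a_i)=1$, with $G_i^+=0$ on $[a_i,b_i-\delta]$, and with $G_i^-=0$ on $[a_i+\delta,b_i]$. Put

$$\Phi_i(x,u)=u_i+G_i^+(x_i)\Big(\frac{u_i^2}{\epsilon}-u_i\Big)-G_i^-(x_i)\Big(\frac{u_i^2}{\epsilon}+u_i\Big).\tag{2}$$

The procedure is

$$\dot X_t=-a(t)\,\Phi(X_t,U_t(X_t)),\qquad X_0=x(0)\in A.\tag{3}$$

This is Equations (2)–(6) of [10] multiplied out, with $\epsilon$ for $\epsilon_y$. The terms in $G_i^\pm$ keep $X_t$ in $A$.

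**3. Convergence theorems.** The conditions are as follows.

(i) $Y_t(x)=\sum_{j=1}^Ng_j(x)V_{j,t}$, where the $V_{j,t}$ are uniformly bounded, measurable, stationary ergodic processes and the $g_j$ have bounded second partial derivatives.

(ii) The derivatives $\partial_i^3M$ are bounded, $a_i+2\delta\le\theta_i\le b_i-2\delta$ for all $i$, and, for some $0<K_0\le K_1$ and all $x\in A$,

$$(\operatorname{grad}M(x),x-\theta)\ge K_0\|x-\theta\|^2,\qquad\|\operatorname{grad}M(x)\|^2\le K_1\|x-\theta\|^2.$$

(iii) There are constants $K_2$ and $\rho_0$ with the following property. If $D_t$ is one of the processes $V_{j,t}$ or $V_{j,t}V_{l,t}$, and $F_t$ is a bounded functional of the $V_j$ up to time $t$, then

$$|\operatorname{Cov}(F_t,D_{t+\rho})|\le K_2\,\sigma_F\sigma_D/\rho^2,\qquad\rho\ge\rho_0,$$

where $\sigma$ denotes standard deviation.

(iv) The gain is nonincreasing, $\bar c=\sup c(t)$ is finite, and

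$$\int_0^\infty a\,dt=\infty,\quad\int_0^\infty ac^2\,dt<\infty,\quad\int_0^\infty a(t)a(\tfrac12t)\,dt<\infty,\quad\int_1^\infty \frac{a(t)}{t}\,dt<\infty.$$

(v) Either $\epsilon\le|\partial_iM(x)|$ for all $i$ and all $x\in A$ with $x_i$ within $\delta$ of $a_i$ or $b_i$, or else $\epsilon\le4\delta K_0$.

The derivative bounds in (i) and (ii) are understood to hold wherever $Y_t$ may be observed, that is, at the points $x+se_i$ with $x\in A$ and $|s|\le\bar c$.

THEOREM 1. *Under Conditions* (i)–(v), $E\{\|X_t-\theta\|^2\}\to0$ *as* $t\to\infty$, *for every* $x(0)\in A$.

THEOREM 2. *Assume Conditions* (i)–(v), *with* $a(t)=a_0/(t+1)$ *and* $c(t)=c_0/(t+1)^\gamma$, *where* $a_0>1/K_0$ *and* $\gamma\ge\frac14$. *Then there is a finite* $K_3$ *such that*

$$E\{\|X_t-\theta\|^2\}\le K_3/(t+1)\qquad\text{for all }t\ge0,\ x(0)\in A.$$

*On the other hand, there is a problem satisfying* (i)–(iii) *and* (v) *in which every gain and span satisfying* (iv) *give* $\liminf_{t\to\infty}t\,E\{\|X_t-\theta\|^2\}\ge1$.

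We first compare these hypotheses with those of [10]. The bound on $c$ and the monotonicity of $a$ are not listed there, but they are used in its Equations (20) and (28). Theorem 1 is false if only the four integral conditions are imposed, as we show at the end of this section. Theorem 2 is stated in [10] for $a_0>4/K_0$.

The first alternative in (v) is Sakrison's restriction (18), with the absolute value that is needed at the lower faces. When $k\ge2$ it may hold for no positive $\epsilon$. An example is $M=x_1^2+x_1x_2+x_2^2$ on $[-1,1]\times[-2,2]$, where $\partial_1M(1,-2)=0$. We have added the second alternative, which can always be met.

The proofs of the upper bounds use less than is assumed. Stationarity and ergodicity are needed only to make the means $E\{V_{j,t}\}$ constant. From (iii) we use only that, for each of the processes $D_t$,

$$|\operatorname{Cov}(D_s,D_t)|\le R(t-s),\qquad R\text{ even and integrable}.\tag{4}$$

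This follows, with $R(\rho)$ a multiple of $1/(1+\rho^2)$, on taking $F_t=D_t$. It also follows if the exponent 2 in (iii) is lowered to any number greater than 1. From the monotonicity of $a$ and the last two integrals in (iv) we use only that $\int a^2\,dt\le\int a(t)a(\frac12t)\,dt<\infty$.

Both upper bounds rest on the following deterministic lemma. For a fixed terminal time $T$ write

$$w(t)=\exp\Big(-K_0\int_t^Ta(s)\,ds\Big),\qquad 0\le t\le T.$$

LEMMA. *Let* $z_t$ *be an absolutely continuous vector function,* $B_t$ *an absolutely continuous matrix function, and* $f_t,\xi_t,r_t$ *bounded measurable vector functions on* $[0,T]$. *Suppose that, for some* $L\ge1$ *and almost all* $t$,

$$\dot z=-a\,(f+B\xi+r),\tag{5}$$

$$(z,f)\ge K_0\|z\|^2,\qquad\|f\|\le L\|z\|,\qquad\|B\|\le L,\qquad\|\dot B\|\le La.\tag{6}$$

*Put* $J_t=\int_t^Ta(s)\xi_s\,ds$. *Then, with* $C$ *depending only on* $K_0$ *and* $L$,

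$$\|z_T\|^2\le w(0)\big(\|z_0\|+L\|J_0\|\big)^2+C\int_0^Twa\,\big(\|J_t\|+\|r_t\|\big)^2dt.\tag{7}$$

PROOF. Let $y=z-BJ$ and $q=\|J\|+\|r\|$. Since $\dot J=-a\xi$, the noise $\xi$ cancels from the derivative of $y$:

$$\dot y=-af-ar-\dot BJ.$$

Thus $\|y-z\|\le Lq$ and $\|\dot y+af\|\le Laq$. By (6),

$$\begin{aligned}\frac{d}{dt}\|y\|^2+K_0a\|y\|^2&\le a\big[-2K_0\|z\|^2+2L^2q\|z\|+2Lq(\|z\|+Lq)+K_0(\|z\|+Lq)^2\big]\\&\le Caq^2,\end{aligned}$$

because the bracket is a quadratic form in $\|z\|$ and $q$ in which $\|z\|^2$ has the negative coefficient $-K_0$. Multiply by $w$ and integrate over $[0,T]$. As $\dot w=K_0aw$, $w(T)=1$ and $y_T=z_T$, the result is (7). ∎

PROOF OF THEOREM 1. We put (3) in the form (5), check (6), and take expectations in (7). From here on, $C$ denotes constants that do not depend on $t$, $T$, $x(0)$ or the sample path.

By (i), the functions

$$h_{ij}(x,v)=\int_{-1}^1\partial_ig_j(x+sve_i)\,ds$$

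are bounded and Lipschitz on $A\times[0,\bar c]$, and $U_{i,t}(x)=\sum_jh_{ij}(x,c(t))V_{j,t}$. So the right side of (3) is $a(t)$ times a bounded function that is Lipschitz in $x$. Extend it outside $A$ by nearest-point projection. The extended equation has a unique absolutely continuous solution. By (2), $\dot X_{i,t}\le0$ while $X_{i,t}\ge b_i$, and $\dot X_{i,t}\ge0$ while $X_{i,t}\le a_i$. Hence $X_t$ stays in $A$, and $\|\dot X_t\|\le Ca(t)$.

Since $c(t)$ need not be smooth, we compare it with an absolutely continuous function $\tilde c(t)\in[0,\bar c]$ such that $|d\tilde c/dt|\le Ca$. We shall take $\tilde c=0$ for Theorem 1 and $\tilde c=c$ for Theorem 2. Define the unbiased version of $U_t$ by

$$\tilde U_{i,t}(x)=2\partial_iM(x)+\sum_jh_{ij}(x,\tilde c(t))\big(V_{j,t}-E\{V_{j,t}\}\big).$$

Taylor's formula gives $|E\{U_{i,t}(x)\}-2\partial_iM(x)|\le Cc^2$. Together with the Lipschitz property of the $h_{ij}$, this yields

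$$\|U_t(x)-\tilde U_t(x)\|\le C\eta(t),\qquad\eta=c^2+|c-\tilde c|.\tag{8}$$

Let $W_t$ be the column with entries $1$, $V_{j,t}$ and $V_{j,t}V_{l,t}$. As $\Phi$ is quadratic in $u$, we can write

$$\Phi(x,\tilde U_t(x))=B(x,\tilde c(t))\,W_t,$$

where the nonrandom matrix $B$ is bounded and Lipschitz on $A\times[0,\bar c]$. For fixed $x$, let $f(x,t)=B(x,\tilde c(t))E\{W_t\}$ be the mean of this vector. Then (3) is (5) with

$$z_t=X_t-\theta,\qquad f_t=f(X_t,t),\qquad B_t=B(X_t,\tilde c(t)),\qquad\xi_t=W_t-E\{W_t\},$$

and with a remainder that satisfies $\|r_t\|\le C\eta(t)$ by (8).

The two bounds on $B_t$ in (6) hold because $X_t$ and $\tilde c(t)$ move with speed at most $Ca(t)$. The bound on $\|f_t\|$ holds because $f(x,t)$ is Lipschitz in $x$, uniformly in $t$, and $f(\theta,t)=2\operatorname{grad}M(\theta)=0$.

For the first inequality in (6), fix $x\in A$ and put $z=x-\theta$ and $p=2\operatorname{grad}M(x)=E\{\tilde U_t(x)\}$. By (ii), $z_i\ge\delta$ where $G_i^+>0$, and $z_i\le-\delta$ where $G_i^->0$. Since $E\{\tilde U_{i,t}(x)^2\}\ge p_i^2$, Equation (2) gives

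$$z_i\big(f_i(x,t)-p_i\big)\ge|z_i|\,(G_i^++G_i^-)\Big(\frac{p_i^2}{\epsilon}-|p_i|\Big).$$

Under the first alternative in (v), the right side is nonnegative. Under the second it is at least $-K_0z_i^2$, because $p_i^2/\epsilon-|p_i|\ge-\epsilon/4\ge-\delta K_0$. In either case, summing over $i$ gives

$$(z,f(x,t))\ge(z,p)-K_0\|z\|^2\ge K_0\|z\|^2.$$

The Lemma therefore applies to almost every path, with a nonrandom $L$. The integral $J_t$ involves only the given processes. By (4) and the inequality $2a(s)a(s')\le a(s)^2+a(s')^2$,

$$E\{\|J_t\|^2\}\le C\int_t^T\!\!\int_t^Ta(s)a(s')R(s-s')\,ds\,ds'\le C\int_t^Ta(s)^2\,ds.\tag{9}$$

Take expectations in (7), insert (9), and exchange the order of integration. Since $w(0)\le w(s)$ and $\int_0^swa\,dt\le w(s)/K_0$, we obtain

$$E\{\|X_T-\theta\|^2\}\le Cw(0)+C\int_0^Tw(t)\big[a(t)^2+a(t)\eta(t)^2\big]dt.\tag{10}$$

Now take $\tilde c=0$. Then $\eta\le Cc$, so the bracket is integrable over $[0,\infty)$ by (iv). Also $w(t)\le1$, and $w(t)\to0$ for each fixed $t$ as $T\to\infty$. Theorem 1 follows by dominated convergence. ∎

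PROOF OF THEOREM 2. Here $|\dot c|\le Ca$, so (10) holds with $\tilde c=c$ and $\eta=c^2$. Since $\gamma\ge\frac14$, the bracket is at most $C(t+1)^{-2}$. With $\mu=K_0a_0>1$ we have $w(t)=[(t+1)/(T+1)]^\mu$. Hence

$$E\{\|X_T-\theta\|^2\}\le\frac{C}{(T+1)^\mu}\Big[1+\int_0^T(t+1)^{\mu-2}dt\Big]\le\frac{K_3}{T+1}.$$

For the lower bound we use a pulse train with random phase, as in [10], but choose the problem so that (3) can be solved explicitly. Let $\zeta_n$, $n\in\mathbb Z$, be independent fair signs, and let $\tau$ be uniform on $[0,1)$ and independent of them. The process $V_t=\zeta_{\lfloor t+\tau\rfloor}$ is stationary and ergodic. Take

$$k=1,\quad A=[-2,2],\quad\delta=1,\quad\epsilon\le\tfrac12,\quad x(0)=0,\quad Y_t(x)=\tfrac14x^2-\tfrac12xV_t.$$

Then $\theta=0$, and (i), (ii) and both alternatives of (v) hold with $K_0=K_1=\frac12$. Condition (iii) holds because $V_t^2=1$ and, for $\rho\ge1$, $V_{t+\rho}$ has mean zero given the past up to time $t$.

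Whatever the span, $U_t(x)=x-V_t$. As long as $|X_t|\le1$, Equation (3) reads $\dot X_t=-a(t)(X_t-V_t)$, whose solution is

$$X_T=\int_0^T\varphi(t)V_t\,dt,\qquad\varphi(t)=a(t)\exp\Big(-\int_t^Ta(s)\,ds\Big).\tag{11}$$

The weight $\varphi$ has total mass $m(T)=1-\exp(-\int_0^Ta\,dt)<1$. So $|X_T|<1$, and (11) is valid for all $T$. Given $\tau$, it expresses $X_T$ as a sum $\sum_n\varphi_n\zeta_n$ of at most $T+2$ terms, with $\sum_n\varphi_n=m(T)$. By the Schwarz inequality,

$$E\{X_T^2\}=E\Big\{\sum_n\varphi_n^2\Big\}\ge\frac{m(T)^2}{T+2}.$$

Since $m(T)\to1$ by (iv), the proof is complete. ∎

The same example shows that some regularity of the gain is necessary in Theorem 1. Let $c(t)=1/(t+1)$, and let $a(t)$ be $(t+1)^{-2}$ plus twice the indicator of $\bigcup_{n\ge1}[3^n,3^n+\frac12]$. The four integral conditions in (iv) hold. At $T=3^n+\frac12$, the interval $[3^n,T]$ carries weight at least $1-1/e$ in (11), and the rest carries at most $1/e$. With probability $\frac12$ the process $V_t$ is constant on that interval, and then $|X_T|\ge1-2/e$. Thus $E\{X_T^2\}$ does not tend to zero.

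**4. An application to filter design.** In the problem that motivated [10], a signal $S_t$ is estimated by a linear combination of filter outputs $F_{1,t},\dots,F_{k,t}$. The loss is

$$Y_t(x)=\psi\Big(S_t-\sum_{i=1}^kx_iF_{i,t}\Big),$$

where $\psi$ is a polynomial of degree $n$. Suppose that:

(a) the processes $S_t$ and $F_{i,t}$ are measurable, jointly stationary and uniformly bounded;

(b) the matrix $(E\{F_{i,t}F_{j,t}\})$ has least eigenvalue $\lambda>0$, and $\psi''\ge\kappa>0$;

(c) every monomial of degree at most $2n$ in these processes has an integrable autocovariance;

(d) the minimum of $M$ satisfies $a_i+2\delta\le\theta_i\le b_i-2\delta$ for all $i$, and $\epsilon\le4\delta\kappa\lambda$.

Expanding $\psi$ gives the representation in (i), with polynomials $g_j$ and with monomials $V_{j,t}$ of degree at most $n$. By (b), the Hessian of $M$ is at least $\kappa\lambda$ times the identity. With (d), this gives (ii) and (v) for $K_0=\kappa\lambda$. Finally, (c) gives (4).

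These are all the properties of the problem that the upper bounds require. The adjusted coefficients therefore converge in mean square whenever (iv) holds. Their mean square error is $O(1/t)$ for the gain and span of Theorem 2 with $a_0>1/(\kappa\lambda)$. No assumption is needed on how well the processes can be predicted from their past.
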